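# INDEPENDENT SAMPLE SPLITTING AND EFFECTIVE SAMPLE SIZE FOR HIGH-DIMENSIONAL LONG MEMORY DATA

Claude

*Autonomous unpublished manuscript*

We consider dividing one realization of a $p$-dimensional stationary Gaussian time series into independent parts when its autocovariance is unknown. A fixed bank of filters is shown to turn $n$ observations into $K$ folds that are independent up to total variation $\delta$ whenever $K\log(np/\delta)\le cn$, with no assumption on the strength of dependence. For correlations decaying like $h^{-\alpha}$, $\alpha\ne1$, and $p$ above a fixed power of $n$, the largest number of independent observations that any randomized procedure can extract has order $(n/\log p)^{\min(\alpha,1)}$. Under weak dependence, splitting in two has a sharp threshold at $\log p=8Gn/\pi$, where $G$ is Catalan's constant. A question of Shu and Nan is answered in the negative: gap-block cross-validation can be inconsistent under long memory. Cross-validation over the new folds satisfies Frobenius and spectral norm oracle inequalities for arbitrary covariance estimators.

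*Keywords and phrases:* Sample splitting, effective sample size, cross-validation, large covariance matrix, long memory process, total variation.

## 1. Introduction

Let $X_1,\ldots,X_n$ be consecutive observations of a $p$-dimensional time series with covariance matrix $\Sigma$. When the observations are independent, part of them can be held out to assess whatever was computed from the rest. This is the usual way to tune a regularized estimator of $\Sigma$ [Bickel and Levina (2008); Rothman, Levina and Zhu (2009)], and it also underlies much of post-selection inference.

For dependent data, the standard device is a gap in time between the training and validation sets [Burman, Chow and Nolan (1994); Racine (2000)]. Motivated by resting-state fMRI, Shu and Nan (2014) studied covariance estimation when correlations decay only like $h^{-\alpha}$. They proposed a gap-block cross-validation (CV) to select the threshold and left its justification open. The method was retained in Shu and Nan (2019) and remains in use [Xu et al. (2026)].

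In high dimension, however, a gap does not produce independence. Suppose the coordinates are independent series with unit variance and autocorrelation $(1+|h|)^{-\alpha}$. For any $s\neq t$, the inner product $X_s^TX_t$ has mean at least $pn^{-\alpha}$ and variance at most $2p$. Once $p/n^{2\alpha}\to\infty$, even the first and last observations are at total variation distance tending to one from independence. This raises a question more basic than threshold selection. Can such data be split into independent parts at all, and if so, into how many?

In this article we answer the question for stationary Gaussian series. We split by frequency, giving each fold a comb of narrow bands, and obtain independence under arbitrary memory. We then determine the order of the largest number of independent observations that can be extracted. The converse holds against all nonlinear and randomized procedures, so it gives an operational meaning to the effective sample size. Finally, we show that gap-block CV can have diverging loss within the model of Shu and Nan (2014), and we give a valid replacement.

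Section 2 describes the dependence models and related work. Section 3 gives the splitting theorem for general dependence, followed by its optimality under long memory. Section 4 treats cross-validation, and the proofs are collected in Section 5.

## 2. Temporal dependence

We first fix notation. The spectral, Frobenius and maximum column sum norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_1$, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. Total variation distance is $d_{TV}$, and $p_n=\max\{p,n\}$. For a finite sequence $a$, let $\tilde a(x)=\sum_ja_je^{ijx}$. The supremum over the circle is $\|\cdot\|_\infty$. Positive constants $c,C$ may change from line to line and never depend on $n$, $p$ or $K$.

**2.1. A general model.** Unless stated otherwise, $X=(X_1,\ldots,X_n)$ is jointly Gaussian with constant mean and

$$\operatorname{Cov}(X_{t+h},X_t)=\Gamma(h),\qquad \Gamma(0)=\Sigma=(\sigma_{ij}),\qquad \max_i\sigma_{ii}\le M_0. \tag{1}$$

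Only $M_0$ is known. We do not assume mixing, ergodicity, separability or the existence of a spectral density.

**2.2. Long memory temporal dependence.** For $C_0,\alpha>0$, let $\mathcal S(C_0,\alpha)$ be the set of centered laws in (1) with

$$\|\Sigma\|_2\le1,\qquad \|\Gamma(h)\|_2\le C_0|h|^{-\alpha}\quad(h\ne0).$$

For stationary data, the long memory model of Shu and Nan (2014) is

$$|\Gamma_{ij}(h)|\le C_0|h|^{-\alpha}|\sigma_{ij}|\quad(h\ne0), \tag{2}$$

which implies $\|\Gamma(h)\|_2\le C_0|h|^{-\alpha}\|\Sigma\|_1$.

We write $\rho_\alpha(h)=(1+|h|)^{-\alpha}$. Summation by parts gives

$$\rho_\alpha(h)=\sum_{l\ge1}w_l(1-|h|/l)_+,\qquad w_l=l\{\rho_\alpha(l-1)-2\rho_\alpha(l)+\rho_\alpha(l+1)\}\ge cl^{-1-\alpha}. \tag{3}$$

In particular, $\rho_\alpha$ is an autocorrelation function.

**2.3. Comparison to existing work.** Coupling with independent blocks [Yu (1994)] requires small $\beta$-mixing coefficients, which the example in Section 1 rules out. Gaussian data can be split by adding noise when the covariance is known [Rasines and Young (2023)]. Exact splitting of one Gaussian vector with unrestricted unknown covariance is impossible [Dharamshi et al. (2024)].

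The ingredients of our construction are classical. Fourier transforms at distinct frequencies are asymptotically independent under weak dependence [Brillinger (1981)], and suitable windows make leakage between bands exponentially small [Thomson (1982)]. Cross-validation over frequencies was used for spectrum estimation by Hurvich (1985) and Beltrão and Bloomfield (1987). Golubev, Nussbaum and Zhou (2010) proved asymptotic equivalence with independent observations for scalar series with smooth spectral densities. To our knowledge, a total variation guarantee over all of (1), and any converse to it, are new.

Recent tuning methods for large covariance matrices treat weak or short-range dependence and particular estimators [Huang, Ing and Tsay (2026); Zhang and Gao (2026)]. The long memory tests of Zhai, Zhong and Wu (2026) correspond to $\alpha>1/2$. Our oracle inequalities allow any estimators and any rate of decay.

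## 3. Main results

**3.1. Splitting for general dependence.** Choose the number of folds $K\ge2$, a tolerance $0<\delta\le1/2$, and an integer $\kappa\ge1$ that controls efficiency. Put

$$L=\lceil\log(n^5p/\delta^2)\rceil,\quad \ell=12\kappa K,\quad J=\ell L,\quad D=\Big\lfloor\frac n{4\kappa J}\Big\rfloor,\quad N=n-2JD.$$

On the circle $[-\pi,\pi]$, define disjoint bands and trapezoids by

$$B_k=\Big\{x:\frac{\pi(k-1)}K<|x|<\frac{\pi k}K\Big\},\qquad \Lambda_k(x)=\min\Big\{1,\Big(\frac{\operatorname{dist}(x,B_k^c)}w-1\Big)_+\Big\},$$

where $w=\pi/(4\kappa K)$. Let $\psi$ be the probability density proportional to $\{\sin(\ell x/2)/\sin(x/2)\}^{2L}$. Then $\Lambda_k*\psi$ is an even real trigonometric polynomial of degree at most $J$. Let $a_k=(a_{kj})_{|j|\le J}$ be its coefficient sequence, scaled to unit Euclidean norm. The $k$th fold is

$$Y^{(k)}_t=\sum_{|j|\le J}a_{kj}X_{t+(J+j)D}+\sqrt{\delta M_0}\,e^{(k)}_t,\qquad 1\le t\le N, \tag{4}$$

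where the $e_t^{(k)}$ are independent simulated $\mathcal N(0,I_p)$ vectors. The small added noise prevents a procedure from amplifying the residual leakage between bands.

**Theorem 1 (Independent folds).** *Assume (1) and $48\kappa^2KL\le n$.*

*(i) The joint law of $Y^{(1)},\ldots,Y^{(K)}$ is within total variation $\delta$ of the product of its $K$ marginals.*

*(ii) Each fold is a stationary Gaussian series of length $N\ge\{1-1/(2\kappa)\}n$ with autocovariance*

$$\Gamma_k(h)=\sum_{|j|\le2J}c_{kj}\Gamma(h+jD)+\delta M_0I_p\mathbf 1(h=0), \tag{5}$$

*where, for an absolute constant $C$,*

$$c_{k0}=1,\qquad |c_{kj}|\le\frac{C\kappa^2}{(1+|j|/K)^2},\qquad\sum_jc_{kj}^2\le K\Big(1-\frac7{8\kappa}\Big)^{-2}. \tag{6}$$

**Remark 1.** The folds resemble the original series. For $|h|\le D/2$,

$$\|\Gamma_k(h)-\Gamma(h)\|_2\le\delta M_0+C\kappa^2K\max_{|l|\ge D/2}\|\Gamma(l)\|_2.$$

They also waste little. For centered i.i.d. input, and apart from the added noise, an entry of $N^{-1}\sum_tY_t^{(k)}Y_t^{(k)T}$ has variance at most $(\sigma_{ii}\sigma_{jj}+\sigma_{ij}^2)N^{-1}\sum_lc_{kl}^2$. This corresponds to $\{1-O(1/\kappa)\}n/K$ observations, and $\kappa$ may diverge when $KL=o(n)$.

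**Remark 2.** Coordinate series that are independent in $X$ remain independent in each fold. One may therefore select brain regions from one fold and test their independence on another, using any test valid for stationary Gaussian series. The level increases by at most $\delta$.

**3.2. Effective sample size for long memory dependence.** Consider any measurable, possibly randomized, map from $X$ to vectors $Y_1,\ldots,Y_K\in\mathbb R^p$. Say that it *succeeds* on a given law of $X$ if there are covariance matrices $\Sigma_k$ with

$$d_{TV}\Big(\operatorname{Law}(Y_1,\ldots,Y_K),\ \bigotimes_{k=1}^K\mathcal N(0,\Sigma_k)\Big)\le\frac12,\qquad\max_k\|\Sigma_k-\Sigma\|_2\le\frac1{10}. \tag{7}$$

The second condition excludes outputs of pure noise. Let $K^*(n,p)$ be the supremum of the $K$ for which one map succeeds on every law in $\mathcal S(C_0,\alpha)$. Taking $Y_1=X_1$ shows that $K^*\ge1$.

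**Theorem 2 (Effective sample size).** *Fix $C_0,\alpha>0$, and let $m=n/\log p$. For all large $n$, uniformly over $n^{20+4\alpha}\le p\le e^n$,*

$$K^*(n,p)\asymp\begin{cases}m^\alpha,&0<\alpha<1,\\ m/\log(em),&\alpha=1,\\ m,&\alpha>1.\end{cases}$$

*This order is attained by taking one vector from each fold (4).*

The factor $\log p$ is thus unavoidable even under short memory. For two observations, the exact threshold can be found. Let $G=\sum_{j\ge0}(-1)^j(2j+1)^{-2}$, so that $8G/\pi\approx2.33$.

**Theorem 3 (Sharp threshold).** *If $\liminf n^{-1}\log p>8G/\pi$, then $K^*=1$ for all large $n$. If $\limsup n^{-1}\log p<8G/\pi$ and $C_0\sum_{h\ge1}h^{-\alpha}\le1/40$, then $K^*\ge2$ for all large $n$.*

Shu and Nan (2014) allow nonstationary dependence. The next result explains why we do not.

**Theorem 4 (Stationarity is needed).** *Enlarge $\mathcal S(C_0,\alpha)$ to all centered Gaussian laws with a common covariance $\Sigma$, $\|\Sigma\|_2\le1$, and $\|\operatorname{Cov}(X_s,X_t)\|_2\le C_0|s-t|^{-\alpha}$ for $s\ne t$. Then $K^*=1$ for all large $n$ and all $p\ge n^{20+4\alpha}$.*

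**Remark 3.** The numerical constants, including the exponent $20+4\alpha$, are not optimized. We do not prove a converse for smaller $p$.

## 4. Cross-validation

A generalized thresholding rule [Rothman, Levina and Zhu (2009)] satisfies $|s_\tau(z)|\le|z|$, $|s_\tau(z)-z|\le\tau$, and $s_\tau(z)=0$ for $|z|\le\tau$. Let $S_\tau$ apply it entrywise. All sample covariance matrices below are centered at their own sample mean and divided by the number of observations used. The one computed from all of $X$ is $\hat\Sigma$.

**4.1. Gap-block cross-validation.** Fix $H_1\ge4$ and $H_2\ge0$. The validation sets of Shu and Nan (2014) are $H_1$ consecutive blocks of nearly equal length, together with $H_2$ random intervals of length $\lceil n/H_1\rceil$. Each training set omits the validation set and one block on either side of it. The threshold $\hat\tau$ minimizes the average of $\|S_\tau(\hat\Sigma^{\rm train})-\hat\Sigma^{\rm valid}\|_F^2$ over a finite set of candidates.

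**Theorem 5 (Inconsistency).** *Let $0<\alpha\le0.1$. Let the rows of $X$ be independent centered series with autocovariance $(-1)^h\rho_\alpha(h)$, so that $\Sigma=I_p$ and (2) holds with $C_0=1$. Suppose $pn^{-2\alpha}\to\infty$ and the smallest candidate threshold is $o(n^{-\alpha})$. Then, with probability tending to one,*

$$\|S_{\hat\tau}(\hat\Sigma)-\Sigma\|_2^2\ge\frac1p\|S_{\hat\tau}(\hat\Sigma)-\Sigma\|_F^2\ge cpn^{-2\alpha}\to\infty.$$

The alternating sign is used only to make centering negligible. The theorem rules out a justification covering the whole long memory model. It makes no claim about larger $\alpha$.

**4.2. Cross-validation with independent folds.** The replacement has three steps.

1. Form the folds (4) with $K=2$, $\kappa=1$ and $\delta=1/p_n$, so that $D\asymp n/\log p_n$. Let $\hat\Sigma_1,\hat\Sigma_2$ be their sample covariance matrices.
2. Compute any symmetric matrices $A_1,\ldots,A_T$, $T\ge2$, from the first fold. For each $i<j$, take a unit eigenvector of $A_i-A_j$ whose eigenvalue has largest modulus. Call the set of these vectors $\mathcal V$.
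3. Let $\hat A_F$ minimize $\|A_j-\hat\Sigma_2\|_F$, and let $\hat A_S$ minimize $\max_{v\in\mathcal V}|v^T(A_j-\hat\Sigma_2)v|$.

The second rule is the minimum distance selector of Yatracos (1985); see also Goldenshluger (2009).

Suppose $\|\Gamma(h)\|_2\le\nu\rho(|h|)$, where $\nu\ge M_0$, $\rho$ is nonincreasing and $\rho(0)=1$. The procedure uses neither $\nu$ nor $\rho$. Define

$$g_r=\sum_{h=0}^{n-1}\rho(h)^r,\qquad\varepsilon(x)=\sqrt{\frac{g_2x}n}+\frac{g_1x}n,\qquad\beta=\rho(D)+\frac{g_1}n.$$

**Theorem 6 (Oracle inequalities).** *Assume $96L\le n$ and $x\ge1$. With probability at least $1-p_n^{-1}-4T^2e^{-x}$,*

$$\|\hat A_S-\Sigma\|_2\le3\min_j\|A_j-\Sigma\|_2+C\nu\{\varepsilon(x)+\beta\},$$

$$p^{-1/2}\|\hat A_F-\Sigma\|_F\le\min_jp^{-1/2}\|A_j-\Sigma\|_F+C\nu\{p^{-1/2}\varepsilon(x)+\beta\},$$

*where $C$ is an absolute constant.*

**Corollary 1.** *Assume (1), (2) and $\max_i\sum_j|\sigma_{ij}|^q\le c_0(p)$, with $0\le q<1$, $c_0(p)\ge1$ and the convention $0^0=0$. Take $\rho=\rho_\alpha$, and suppose $u_n=\varepsilon(\log p_n)\to0$. For the candidates $S_\tau(\hat\Sigma_1)$ with $\tau=2^{-j}M_0$, $0\le j\le\log_2n$,*

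$$\|\hat A_S-\Sigma\|_2=O_P\big(c_0(p)u_n^{1-q}\big).$$

**Remark 4.** For $p\ge n$, this is the rate that Shu and Nan (2019) obtain with a threshold depending on the unknown memory. Here $C_0$, $\alpha$, $q$ and $c_0(p)$ are all unknown. In the example of Theorem 5 with $p=n$, the spectral loss is $O_P(n^{-\alpha}\log n)$, against at least $cn^{1/2-\alpha}$ for gap-block CV.

## 5. Proofs

We begin with five lemmas. For real sequences $a_k,a_l$, write $c_{kl}(h)=\sum_sa_{ks}a_{l,s+h}$. These are the Fourier coefficients of $\overline{\tilde a_k}\tilde a_l$, so

$$\max_h|c_{kl}(h)|\le\|\tilde a_k\tilde a_l\|_\infty\le\sum_h|c_{kl}(h)|. \tag{8}$$

**Lemma 1.** *Suppose $\Omega_0\succeq\eta I$ with $\eta>0$, and $\|\Omega-\Omega_0\|_F\le\eta\epsilon$ with $\epsilon\le1/2$. Then $d_{TV}(\mathcal N(\mu,\Omega),\mathcal N(\mu,\Omega_0))\le\epsilon$.*

**Proof.** The eigenvalues $\lambda_i$ of $\Omega_0^{-1/2}(\Omega-\Omega_0)\Omega_0^{-1/2}$ satisfy $\sum\lambda_i^2\le\epsilon^2$. The Kullback–Leibler divergence is $\frac12\sum\{\lambda_i-\log(1+\lambda_i)\}\le\epsilon^2/2$. Apply Pinsker's inequality. ∎

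**Lemma 2.** *If $48\kappa^2KL\le n$, the filters of Section 3.1 satisfy $\|\tilde a_k\tilde a_l\|_\infty\le n^2e^{-L}$ for $k\ne l$, and $c_{kj}=c_{kk}(j)$ satisfies (6).*

**Proof.** The ratio $|\sin(\ell x/2)/\{\ell\sin(x/2)\}|$ is at least $2/\pi$ for $|x|\le\pi/\ell$. It is at most $\pi/(\ell w)=1/3$ for $w\le|x|\le\pi$. Hence

$$\int_{|x|\ge w}\psi\le\ell(\pi/6)^{2L}\le\ell e^{-L}\le\frac1{8\kappa K}.$$

Write $\tilde b_k=\Lambda_k*\psi$. Then $0\le\tilde b_k\le1$ everywhere, and $\tilde b_k\le\ell e^{-L}$ off $B_k$. Its mean over the circle is $\{1-3/(4\kappa)\}/K$, and $B_k$ has normalized measure $1/K$. The Cauchy–Schwarz inequality on $B_k$ gives

$$\|b_k\|_2^2\ge\frac1K\Big(1-\frac7{8\kappa}\Big)^2\ge\frac1{64K}.$$

The bands are disjoint, so $\|\tilde a_k\tilde a_l\|_\infty\le64K\ell e^{-L}\le n^2e^{-L}$. Also,

$$\sum_jc_{kj}^2=\frac1{2\pi}\int|\tilde a_k|^4\le\|\tilde a_k\|_\infty^2\le\|b_k\|_2^{-2}.$$

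The derivative of $\Lambda_k$ has total variation $8/w$, so $|b_{kj}|\le\min\{1/K,4/(\pi wj^2)\}$. Thus $|a_{kj}|\le C\kappa K^{-1/2}(1+|j|/K)^{-2}$. In each term of $\sum_sa_{ks}a_{k,s+j}$, one index has modulus at least $|j|/2$. Bounding that factor and summing the other gives the bound on $|c_{kj}|$. ∎

The next lemma shows that a successful procedure, however nonlinear, must yield successful linear filters.

**Lemma 3.** *Let $n$ be large and $p\ge n^{10}$. Let $Z$ be a centered Gaussian $p\times n$ matrix whose columns have a common covariance $\Sigma_Z$, with $\|\Sigma_Z\|_2\le1$ and $EZ^TZ\succeq pI_n/4$. Let $\mathcal M$ be a nonempty set of $p\times p$ matrices with trace zero and spectral norm at most one, such that $K^2|\mathcal M|\le5n^3$.*

*Suppose one map with $K$ outputs succeeds on $OZ$ for every orthogonal $O$. Then there are $a_1,\ldots,a_K\in\mathbb R^n$ such that, for all $k,l$ and $M\in\mathcal M$,*

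$$\big|a_k^TE(Z^TMZ)a_l-\mathbf 1(k=l)\operatorname{tr}(M\Sigma_Z)\big|\le\mathbf 1(k=l)\frac{\operatorname{rank}M}{10}+Cn^3\sqrt p. \tag{9}$$

**Proof.** Draw $O$ from Haar measure independently of $Z$, and apply the map to $X=OZ$. Decompose

$$V_k=O^TY_k=Za_k+\xi_k,\qquad Z^T\xi_k=0.$$

We show that the random vectors $a_k$ satisfy (9) with positive probability.

First fix $O$. Under the product law in (7), the variables $V_k^TMV_l$ and $\|V_k\|_2^2$ have variance at most $Cp$. By Chebyshev's inequality, the event that $\|V_k\|_2^2\le2p$ and

$$\big|V_k^TMV_l-\mathbf 1(k=l)\operatorname{tr}(M\Sigma_Z)\big|\le\mathbf 1(k=l)\frac{\operatorname{rank}M}{10}+n^3\sqrt p \tag{10}$$

for all $k,l,M$ has probability $1-o(1)$, uniformly in $O$. Its actual probability is therefore at least $1/2-o(1)$.

Next, every entry of $Z^TMZ$ has variance at most $Cp$. With probability $1-O(1/n)$,

$$\|Z^TMZ-EZ^TMZ\|_F\le n^3\sqrt p\quad\text{for all }M\in\mathcal M\cup\{I_p\}. \tag{11}$$

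On this event $Z^TZ\succeq pI_n/5$.

Finally, given $Z$, let $U$ be an independent Haar orthogonal transformation of the orthogonal complement of its columns, extended by the identity. Replacing $O$ by $OU^T$ changes neither $X$ nor the joint law of $(Z,X,Y,O)$. Hence $(Z,(a_k),(\xi_k))$ has the same law as $(Z,(a_k),(U\xi_k))$.

The complement has dimension $p'\ge p-n$. For a unit vector $v$ in it and any fixed $z$, we have $E_U(z^TUv)^2\le\|z\|_2^2/p'$. Since $M$ has trace zero, $(Uv)^TM(Uv)$ has mean of modulus at most $n/p'$, and its variance is at most $2/p'$. If $v'$ is a unit vector in the complement orthogonal to $v$, conditioning on $Uv$ gives $E_U\{(Uv)^TM(Uv')\}^2\le1/(p'-1)$.

Decompose $\xi_l$ along $\xi_k$ and orthogonally to it, and apply Chebyshev's inequality. With probability $1-o(1)$, for all $k,l,M$,

$$|(Za_k)^TM\xi_l|+|\xi_k^TMZa_l|+|\xi_k^TM\xi_l|\le n^3p^{-1/2}\|V_k\|_2\|V_l\|_2. \tag{12}$$

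The three events have a common point. There $\|a_k\|_2^2\le10$, and (10)–(12) give (9). ∎

**Lemma 4.** *Let $n$ be large, $p\ge n^{10}$ and $2\le K\le\min\{K^*,n\}$. Put $\lambda_j=\pi j/n$ for $0\le j<2n$. There are unit vectors $a_1,\ldots,a_K\in\mathbb R^n$ such that*

$$\|\tilde a_k\tilde a_l\|_\infty\le n^{6+\alpha}p^{-1/2}\quad(k\ne l), \tag{13}$$

$$\sum_hc_{kk}(h)\rho_\alpha(h)\cos(\lambda_jh)\le C\quad\text{for all }k,j. \tag{14}$$

**Proof.** Let $b=\min\{C_0,1/2\}$ and $d=\lfloor p/(16n)\rfloor$. Let $R(\theta)$ denote planar rotation through $\theta$. We build $Z$ from independent groups of rows.

- Group $j$, for $0\le j<2n$, consists of $d$ independent copies of $R(\lambda_jt)z_t$. The two components of $z_t$ are independent, each with autocovariance $(1-b)\mathbf 1(h=0)+b\rho_\alpha(h)$.
- Another $2d$ rows are white noise of variance one.
- The remaining rows, at least $p/2$ in number, are white noise of variance $1/2$.

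Each bivariate copy has autocovariance $b\rho_\alpha(h)R(\lambda_jh)$ at $h\ne0$. Thus $OZ\in\mathcal S(C_0,\alpha)$ for every $O$, and $EZ^TZ\succeq pI_n/4$.

Let $P_j$ project onto group $j$, let $P$ project onto the white rows of variance one, and let $P'$ project onto $2d$ rows of variance $1/2$. Let $Q_j$ act as $R(-\pi/2)$ on each pair in group $j$ and as zero elsewhere. Apply Lemma 3 to the matrices $P-P'$, $P_j-P$ and $Q_j$, all of rank at most $4d$. The corresponding values of $a_k^TE(Z^TMZ)a_l$ are

$$d\,c_{kl}(0),\qquad2db\sum_{h\ne0}c_{kl}(h)\rho_\alpha(h)\cos(\lambda_jh),\qquad2db\sum_{h\ne0}c_{kl}(h)\rho_\alpha(h)\sin(\lambda_jh).$$

The values of $\operatorname{tr}(M\Sigma_Z)$ are $d$, $0$ and $0$. After division by $d$, the last term of (9) is at most $Cn^4/\sqrt p=o(1)$.

For $k=l$, the first matrix gives $1/2\le\|a_k\|_2^2\le3/2$, and the second then gives (14). For $k\ne l$, the lags $|h|<n$ are distinct modulo $2n$. Discrete Fourier inversion over $j$ therefore gives $|c_{kl}(h)|\le Cn^{4+\alpha}/\sqrt p$ for every $h$. Normalizing the $a_k$ and using (8) proves (13). ∎

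**Lemma 5.** *Let $f,g$ be polynomials of degree at most $n$ with $\|f\|_\infty,\|g\|_\infty\le1$ and $\|fg\|_\infty\le e^{-A}$, where $A>0$. If $|f(e^{ix})|$ and $|g(e^{iy})|$ are at least $e^{-A/8}$, then the circular distance $t$ between $x$ and $y$ is at least $\min\{1/4,A/(32n)\}$.*

**Proof.** Clearly $t>0$. Suppose $t\le1/4$, and set $r=1-2t$. Replace each factor $z-\zeta$ of $f$ or $g$ having $|\zeta|<1$ by $1-\bar\zeta z$. This preserves moduli on the circle. Now $u=-\log|f|$ and $v=-\log|g|$ are nonnegative and harmonic in the open disc, and $u+v\ge A$ there by the maximum principle.

For $|\zeta|\ge1$ and $|z|=1$,

$$|\zeta-rz|^2-r|\zeta-z|^2=(1-r)(|\zeta|^2-r)\ge0.$$

Applying this to each factor shows that $u(re^{ix})$ and $v(re^{iy})$ are at most $A/8+n\log(1/r)\le A/8+4nt$. Harnack's inequality in the disc of radius $2t$ about $re^{iy}$ gives $v(re^{ix})\le3v(re^{iy})$. Hence $A\le4(A/8+4nt)$, which is the claim. ∎

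**Proof of Theorem 1.** Formula (5) follows from (4), so part (ii) follows from Lemma 2.

For $k\ne l$, the covariance between $Y^{(l)}_t$ and $Y_s^{(k)}$ is $\sum_jc_{kl}(j)\Gamma(t-s+jD)$. This sum has at most $2n$ terms, and every entry of $\Gamma$ is bounded by $M_0$. By (8) and Lemma 2, each entry of the sum is at most $2n^3M_0e^{-L}$ in modulus.

Let $\Omega$ be the joint covariance of the folds and $\Omega_0$ its block diagonal part. Their dimension is $KNp\le n^2p/48$, and $\Omega_0\succeq\delta M_0I$. Moreover,

$$\|\Omega-\Omega_0\|_F\le n^5pM_0e^{-L}\le\delta^2M_0.$$

Lemma 1 gives part (i). ∎

**Proof of Theorem 2.** Let $\zeta_\alpha(m)=\sum_{1\le h\le m}h^{-\alpha}$. The assertion is that $K^*\asymp m/\zeta_\alpha(m)$.

*Lower bound on $K^*$.* Take $K=\lfloor cm/\zeta_\alpha(m)\rfloor$ with $c$ small. We may assume $K\ge2$. Use Theorem 1 with $\kappa=M_0=1$ and $\delta=1/20$. Since $L\asymp\log p$, its condition holds and $D\asymp m/K$. For $Y_k=Y_1^{(k)}$, (5) and (6) give

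$$\|\Sigma_k-\Sigma\|_2\le\frac1{20}+C\sum_{j\ge1}\frac{(jD)^{-\alpha}}{(1+j/K)^2}\le\frac1{20}+C\Big(\frac Km\Big)^\alpha\zeta_\alpha(K).$$

The last term is at most $Cc$ for $\alpha\le1$ and at most $Cc^\alpha$ for $\alpha>1$. Thus (7) holds for small $c$.

*Upper bound on $K^*$.* Let $K=\min\{K^*,n\}$, which we may assume is at least two. Take the vectors of Lemma 4, and put $E_k=\{x:|\tilde a_k(x)|^2\ge1/2\}$. By Parseval's identity, $(2\pi)^{-1}\int_{E_k}|\tilde a_k|^2\ge1/2$.

Apply Lemma 5 to the polynomials with coefficients $a_k/\sqrt n$ and $a_l/\sqrt n$, with $A=\frac14\log p$. Its hypotheses hold because $n^{5+\alpha}\le p^{1/4}$ and $(2n)^{-1/2}\ge p^{-1/32}$. The sets $E_k$ are therefore separated by at least $1/(128m)$.

Divide the circle into at most $Cm$ arcs shorter than this distance. Each arc meets at most one $E_k$, so some $E_k$ meets at most $Cm/K$ arcs. One of these arcs, $I$, satisfies

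$$\frac1{2\pi}\int_I|\tilde a_k|^2\ge\frac{cK}m.$$

For large $n$, the whole of $I$ lies within $1/m$ of some $\lambda_j$. The Fejér kernel $F_l(x)=\sum_h(1-|h|/l)_+e^{ihx}$ is nonnegative, and it is at least $l\cos1$ for $|x|\le1/l$. By (3) and (14),

$$C\ge\sum_{l\ge1}\frac{w_l}{2\pi}\int|\tilde a_k(x)|^2F_l(x-\lambda_j)\,dx\ge\frac{cK}m\sum_{l\le m}l^{-\alpha}.$$

Hence $K\le Cm/\zeta_\alpha(m)$. This is less than $n$ for large $n$, so $K=K^*$. ∎

**Proof of Theorem 3.** Boyd (1992) proved that complex polynomials satisfy

$$\|f\|_\infty\|g\|_\infty\le\exp\{2G(\deg f+\deg g)/\pi\}\,\|fg\|_\infty.$$

If $K^*\ge2$ and $p\ge n^{10}$, Lemma 4 then gives

$$1\le\|\tilde a_1\|_\infty\|\tilde a_2\|_\infty\le e^{4Gn/\pi}n^{6+\alpha}p^{-1/2}.$$

This proves the first assertion.

For the second, we use polynomials that asymptotically attain Boyd's bound. Let $d$ be the largest even integer below $n$. Let $f$ be the monic polynomial whose zeros are the $d$ roots of $z^{2d}+1$ in the left half-plane. It has real coefficients, and $f(z)f(-z)=z^{2d}+1$. A Riemann sum gives

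$$\log|f(1)|=\frac d\pi\int_{-\pi/2}^{\pi/2}\log\{2\cos(t/2)\}\,dt+O(1)=\frac{2Gd}\pi+O(1).$$

The coefficient vectors of $f(z)$ and $f(-z)$ have norm at least $|f(1)|/\sqrt n$. Their normalizations $a_1,a_2$, padded to length $n$, therefore satisfy $\|\tilde a_1\tilde a_2\|_\infty\le Cne^{-4Gn/\pi}$.

Set $Y_k=Xa_k+e_k/\sqrt{20}$ with independent $e_k\sim\mathcal N(0,I_p)$. Since $|c_{kk}(h)|\le1$,

$$\|\Sigma_k-\Sigma\|_2\le\frac1{20}+2C_0\sum_{h\ge1}h^{-\alpha}\le\frac1{10}.$$

By (8), $\|\operatorname{Cov}(Y_1,Y_2)\|_F\le C\sqrt p\,n^2e^{-4Gn/\pi}\to0$. Lemma 1 completes the proof. ∎

**Proof of Theorem 4.** Suppose a map with two outputs succeeds on the enlarged class. Modify the construction in Lemma 4 by taking $d=\lfloor p/(16n^2)\rfloor$ and indexing the groups by ordered pairs $s\ne t$.

Group $(s,t)$ contains $d$ independent pairs $(z,z')$ of unit-variance white series whose only nonzero cross-covariance is $Ez_sz'_t=bn^{-\alpha}$. Keep the two kinds of white rows. Every $OZ$ belongs to the enlarged class. Let $M_{st}$ have a one in position $(i,i')$ for each pair of rows $(i,i')$ in group $(s,t)$, and zeros elsewhere. Then

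$$a_1^TE(Z^TM_{st}Z)a_2=dbn^{-\alpha}a_{1s}a_{2t}.$$

Lemma 3, applied to these matrices and $P-P'$, gives $\|a_k\|_2^2\ge1/2$, $a_1^Ta_2=o(1)$, and $|a_{1s}a_{2t}|\le Cn^{5+\alpha}/\sqrt p\le Cn^{-5}$ for $s\ne t$. Consequently,

$$o(1)=\|a_1a_2^T-a_2a_1^T\|_F^2=2\|a_1\|_2^2\|a_2\|_2^2-2(a_1^Ta_2)^2\ge\tfrac12-o(1),$$

a contradiction. ∎

**Proof of Theorem 5.** Condition on the splits. For a training set, validation set or full index set $A$, write

$$\hat\sigma_{ij}^A=v^A_{ij}-\bar X_i^A\bar X_j^A,\qquad v_{ij}^A=|A|^{-1}\sum_{t\in A}X_{it}X_{jt}.$$

Each $A$ is a union of at most two intervals and has at least $cn$ points. An alternating sum of a monotone sequence in $[0,1]$ is bounded, so $\operatorname{Var}(\bar X_i^A)=O(1/n)$. For $i\ne j$, the centering term is thus $O(1/n)$ in every fixed moment norm. Also,

$$Ev_{12}^Av_{12}^B=\frac1{|A||B|}\sum_{s\in A,\,t\in B}\rho_\alpha(s-t)^2\ge n^{-2\alpha}.$$

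Closing the gaps in $A$ can only increase its second moment, so

$$E(v_{12}^A)^2\le\frac{\{1+o(1)\}|A|^{-2\alpha}}{(1-2\alpha)(1-\alpha)}.$$

A training set has at least $n/4-O(1)$ points. Since $\alpha\le0.1$ and $4^{0.2}/0.72<1.84$, its second moment is eventually at most $1.84n^{-2\alpha}$.

Let $U$ and $W$ be $n^\alpha$ times an off-diagonal entry of the training and validation covariance matrices. We have shown that $E(U^2-2UW)\le-0.1$ for large $n$. All moments of $U$ and $W$ are bounded, by equivalence of moments for Gaussian quadratic forms.

Let $\operatorname{Av}$ denote the average over splits and pairs $i\ne j$. For each split this is a U-statistic in $p$ i.i.d. rows. Every average below therefore differs from its mean by $O_P(p^{-1/2})$.

Multiply the CV criterion by $n^{2\alpha}/\{p(p-1)\}$ and subtract $\operatorname{Av}W^2$. Since $|s_\tau(z)|\le|z|$, the diagonal contributes $O_P(n^{2\alpha}/p)=o_P(1)$ uniformly in $\tau$. At the smallest candidate, the result is

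$$\operatorname{Av}(U^2-2UW)+o_P(1)\le-0.1+o_P(1).$$

For every $\tau\ge t_0n^{-\alpha}$, it is at least

$$-2\operatorname{Av}\{|UW|\mathbf 1(|U|>t_0)\}\ge-2t_0^{-1}\operatorname{Av}(U^2|W|).$$

For a large constant $t_0$, it follows that $\hat\tau<t_0n^{-\alpha}$ with probability tending to one.

For the full sample, $v_{12}$ has the law of $n^{-1}\sum_l\mu_lz_lz_l'$. Here $z_l,z_l'$ are independent standard normals, and $\mu_l$ are the eigenvalues of the temporal covariance matrix. Testing on the vector of alternating signs shows that $\max_l\mu_l\ge n^{1-\alpha}$. By symmetry of the remaining terms,

$$P\{v_{12}\ge(t_0+2)n^{-\alpha}\}\ge\tfrac12P(z_1z_1'\ge t_0+2)>0.$$

With probability tending to one, a fixed positive fraction of the off-diagonal entries of $\hat\Sigma$ thus exceed $(t_0+1)n^{-\alpha}$. After thresholding at $\hat\tau$, each still has modulus at least $n^{-\alpha}$. ∎

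**Proof of Theorem 6.** By (5), (6) and Minkowski's inequality,

$$\sum_{|h|<N}\|\Gamma_k(h)\|_2^r\le C\nu^rg_r,\qquad r=1,2.$$

The covariance $\Omega$ of the stacked vectors in fold $k$ therefore has $\|\Omega\|_2\le C\nu g_1$. The covariance of the fold mean has norm at most $C\nu g_1/n$. Using (5) again,

$$\|E\hat\Sigma_k-\Sigma\|_2\le C\nu\beta. \tag{15}$$

Fix a symmetric $W$ with $\|W\|_F\le1$. Then $\langle W,\hat\Sigma_k\rangle$ has the law of $z^TQz$, where $z$ is standard normal and

$$Q=N^{-1}\Omega^{1/2}\{(I_N-\mathbf 1\mathbf 1^T/N)\otimes W\}\Omega^{1/2}.$$

We have $\|Q\|_2\le C\nu g_1/n$. The part of $Q$ coming from $I_N$ has squared Frobenius norm

$$N^{-2}\sum_{s,t}\operatorname{tr}\{W\Gamma_k(s-t)W\Gamma_k(t-s)\}\le C\nu^2g_2/n.$$

The Frobenius norm of the other part is at most the spectral norm of the covariance of the fold mean.

Lemma 1 of Laurent and Massart (2000), applied to the positive and negative parts of $Q$, gives

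$$P\big(|z^TQz-\operatorname{tr}Q|>4\|Q\|_F\sqrt x+4\|Q\|_2x\big)\le4e^{-x}.$$

Therefore

$$P\big\{|\langle W,\hat\Sigma_k-E\hat\Sigma_k\rangle|>C\nu\varepsilon(x)\big\}\le4e^{-x}. \tag{16}$$

By Theorem 1, we may treat the folds as independent at a cost of $1/p_n$ in probability. Condition on the first fold. Apply (16) to $vv^T$ for $v\in\mathcal V$, and to $W_{ij}=(A_i-A_j)/\|A_i-A_j\|_F$ for $i<j$, with $0/0=0$. There are at most $T^2$ such matrices. Write $|B|_{\mathcal V}=\max_{v\in\mathcal V}|v^TBv|$. With the stated probability, (15) and (16) give

$$e_S:=|\hat\Sigma_2-\Sigma|_{\mathcal V}\le C\nu\{\varepsilon(x)+\beta\},$$

$$e_F:=\max_{i<j}|\langle W_{ij},\hat\Sigma_2-\Sigma\rangle|\le C\nu\{\varepsilon(x)+\sqrt p\,\beta\}.$$

For any candidate $A$, the definitions of $\mathcal V$ and $\hat A_S$ yield

$$\|\hat A_S-A\|_2=|\hat A_S-A|_{\mathcal V}\le2|A-\hat\Sigma_2|_{\mathcal V}\le2\|A-\Sigma\|_2+2e_S.$$

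The triangle inequality gives the first assertion. Similarly,

$$\|\hat A_F-\Sigma\|_F^2-\|A-\Sigma\|_F^2\le2\langle\hat A_F-A,\hat\Sigma_2-\Sigma\rangle\le2e_F\big(\|\hat A_F-\Sigma\|_F+\|A-\Sigma\|_F\big).$$

Hence $\|\hat A_F-\Sigma\|_F\le\|A-\Sigma\|_F+2e_F$. ∎

**Proof of Corollary 1.** Since $u_n\to0$, eventually $96L\le n$. Monotonicity gives $\rho(D)\le g_1/D$, so $\beta\le Cu_n$. By (2) and $\|\Sigma\|_1\le M_0^{1-q}c_0(p)$, we may take $\nu=Cc_0(p)$. With $x=\log p_n$, the spectral remainder in Theorem 6 is $O(c_0(p)u_n)$.

The filters act coordinatewise, so (15) and (16) also hold for each pair of coordinates, with $\nu=O(1)$. A union bound with $x=3\log p_n$ shows that all entries of $\hat\Sigma_1-\Sigma$ are at most $C_1u_n$ in modulus, with probability tending to one.

For large $n$, the grid contains some $\tau\in[2C_1u_n,4C_1u_n]$. An entry with $|\sigma_{ij}|\le\tau/2$ is then set to zero, and any other entry has error at most $3\tau/2$. Every error is thus at most $3\min\{|\sigma_{ij}|,\tau\}$, and

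$$\|S_\tau(\hat\Sigma_1)-\Sigma\|_2\le\|S_\tau(\hat\Sigma_1)-\Sigma\|_1\le3c_0(p)\tau^{1-q}.$$

Theorem 6 completes the proof. ∎

## References

Beltrão, K. I. and Bloomfield, P. (1987). Determining the bandwidth of a kernel spectrum estimate. *J. Time Ser. Anal.* **8** 21–38.

Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. *Ann. Statist.* **36** 2577–2604.

Boyd, D. W. (1992). Two sharp inequalities for the norm of a factor of a polynomial. *Mathematika* **39** 341–349.

Brillinger, D. R. (1981). *Time Series: Data Analysis and Theory*. Holden-Day, San Francisco.

Burman, P., Chow, E. and Nolan, D. (1994). A cross-validatory method for dependent data. *Biometrika* **81** 351–358.

Dharamshi, A., Neufeld, A., Gao, L. L., Bien, J. and Witten, D. (2024). Decomposing Gaussians with unknown covariance. arXiv:2409.11497.

Goldenshluger, A. (2009). A universal procedure for aggregating estimators. *Ann. Statist.* **37** 542–568.

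Golubev, G. K., Nussbaum, M. and Zhou, H. H. (2010). Asymptotic equivalence of spectral density estimation and Gaussian white noise. *Ann. Statist.* **38** 181–214.

Huang, H.-H., Ing, C.-K. and Tsay, R. S. (2026). Adaptive banding and tapering estimation for high-dimensional covariance matrices under operator norm. arXiv:2612.19313.

Hurvich, C. M. (1985). Data-driven choice of a spectrum estimate: extending the applicability of cross-validation methods. *J. Amer. Statist. Assoc.* **80** 933–940.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28** 1302–1338.

Racine, J. (2000). Consistent cross-validatory model-selection for dependent data: hv-block cross-validation. *J. Econometrics* **99** 39–61.

Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. *Biometrika* **110** 597–614.

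Rothman, A. J., Levina, E. and Zhu, J. (2009). Generalized thresholding of large covariance matrices. *J. Amer. Statist. Assoc.* **104** 177–186.

Shu, H. and Nan, B. (2014). Large covariance/correlation matrix estimation for long memory temporal data. Early version of arXiv:1412.5059.

Shu, H. and Nan, B. (2019). Estimation of large covariance and precision matrices from temporally dependent observations. *Ann. Statist.* **47** 1321–1350.

Thomson, D. J. (1982). Spectrum estimation and harmonic analysis. *Proc. IEEE* **70** 1055–1096.

Xu, H., Guerrier, S., Li, R. and Ke, Y. (2026). On tail-robust autocovariance matrix estimation for high-dimensional and potentially nonstationary time series. arXiv:2609.04418.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* **13** 768–774.

Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* **22** 94–116.

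Zhai, P. S., Zhong, P.-S. and Wu, W. B. (2026). High-dimensional Gaussian graphical model testing for long-memory time series. arXiv:2609.30565.

Zhang, W. and Gao, Z. (2026). Adaptive long-run variance thresholding for sparse covariance estimation in high-dimensional time series. arXiv:2605.14491.
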